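\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\def\cX{{\cal X}}
\def\bR{{\mathbf{R}}}
\def\bE{{\mathbf{E}}}
\def\Proj{{\mathrm{Proj}}}
\def\qed{\ \hfill$\square$\par\smallskip}
\newtheorem{proposition}{Proposition}[section]

\title{Signal recovery by Stochastic Approximation:\\ a running mean proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound $4M^2/(\varkappa^2(k+1))$ of Juditsky and Nemirovski on the expected squared error of the Stochastic Approximation estimate in Generalized Linear Models, with the same assumptions, stepsizes and constant. The estimate is a projected running mean of $k+1$ crude guesses of the signal, and strong monotonicity says that the error of each new guess makes a right or obtuse angle with the current error. This one fact bounds the error of every guess, the starting point included, and shows that the squared errors at worst add up, as in a sample mean. We also show that the constant 4 is asymptotically exact.
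\end{abstract}

\section{Introduction}
Stochastic Approximation (SA) \cite{RM} is among the cheapest ways to fit a statistical model. In a {\em Generalized Linear Model} (GLM) \cite{NW} one observes independent copies $\omega_1,\omega_2,...$ of a pair $(\eta,y)$ with $\bE\{y\,|\,\eta\}=f(\eta^Tx)$, knows the link $f$, and wants to estimate the signal $x$. Juditsky and Nemirovski \cite{JN} proposed to look for $x$ as the root of a strongly monotone vector field whose values can be sampled. Their main result \cite[Proposition 3.2]{JN} is that the expected squared error $d_k$ of SA after $k$ observations satisfies
\[
d_k\leq {R^2\over k+1},\quad k=0,1,...,\qquad R={2M\over\varkappa},
\]
where $\varkappa$ is the modulus of monotonicity and $M^2$ bounds the second moment of $\eta y$.

The usual route to such a bound (see \cite[Section 2.1]{NJLS} and \cite[Lemmas 1, 2]{RSS}) has three stages. One derives the recursion
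\begin{equation}\label{old}
d_k\leq\Big(1-{2\over k+1}\Big)d_{k-1}+{R^2\over (k+1)^2},
\end{equation}
treats $d_0$ separately, and verifies the answer by induction. This is the route of \cite{JN}, where the first stage invokes a lemma on weak solutions to variational inequalities and the second is a bound on the diameter of the signal set; see also \cite{XCX}. The shortest variant known to us replaces the induction with the weighted summation of Lacoste-Julien, Schmidt and Bach \cite[Section 3.2]{LSB}, who use it with different stepsizes. Here it amounts to multiplying (\ref{old}) by $k(k+1)$, bounding $k/(k+1)$ by 1 and telescoping. The case $k=0$ still needs an argument of its own.

There is a GLM for which nobody would argue in this way. When $\eta$ is the unit matrix, $f(u)=u$ and $\varkappa=1$, SA merely updates a sample mean (cf. \cite{HR}), and the $O(1/k)$ rate holds because the cross terms vanish.

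Our aim is to show that the general case is just as easy. We write SA as a projected running mean of guesses of $x$ and check that the cross terms are nonpositive. The same sign condition shows that the starting point and all subsequent guesses have expected squared error at most $R^2$. Thus there is no separate bound on $d_0$, no recursion with variable coefficients to solve, and no weights to select: one adds $k+1$ copies of $R^2$.

The ingredients are old. Iteration by running means goes back to Mann \cite{Mann}, and stochastic subgradient iterates for quadratically regularized problems are written as averages in \cite{Pegasos}. Controlling a sum of vectors through the sign of the cross term is the device behind Blackwell's approachability theorem \cite{Bl} (see the proof of Corollary 1.1 in \cite{Per}) and Novikoff's analysis of the perceptron \cite{Nov}, and our concluding step is Blackwell's computation. The use of Jensen's inequality below is taken from \cite{JN}. What we add is the observation that strong monotonicity is exactly Blackwell's sign condition for suitable guesses, and that this condition also yields the bounds on the guesses which his computation requires.\footnote{We have not seen the argument in this form in the literature. The earlier proofs are elementary too, and our inequality (\ref{step}) can also be deduced from (\ref{old}). The saving is that the sign condition does the work of all three stages.}

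\section{Problem statement}
The setting is that of \cite{JN}:
\begin{quote}
To every signal $x$ from a given set $\cX\subset\bR^n$ there corresponds a distribution $P_x$ of a pair $\omega=(\eta,y)\in\bR^{n\times m}\times\bR^m$. Under $P_x$,
\begin{itemize}
\item the {\sl regressor} $\eta$ has a distribution $Q$ which is the same for all $x$;
\item the {\sl label} $y$ satisfies, for a known mapping $f:\bR^m\to\bR^m$,
\begin{equation}\label{glm}
\bE\{y\,|\,\eta\}=f(\eta^Tx).
\end{equation}
\end{itemize}
We are to estimate an unknown $x\in\cX$ from i.i.d. observations $\omega_k=(\eta_k,y_k)\sim P_x$, $k=1,2,...$
\end{quote}

\subsection{Preliminaries: obtuse angles}
For square integrable random vectors $a,b$ in $\bR^n$ we put
\[
\langle a,b\rangle=\bE\{a^Tb\},\qquad |a|^2=\bE\{\|a\|_2^2\}.
\]
Expanding the squares, we see that
\begin{equation}\label{obtuse}
\langle a,b\rangle\leq0\quad\Rightarrow\quad |a+b|^2\leq |a|^2+|b|^2\leq |a-b|^2.
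\end{equation}
Recall also that the point $p=\Proj_\cX[v]$ of a closed convex set $\cX$ nearest to $v$ satisfies
\begin{equation}\label{proj}
\|p-u\|_2\leq\|v-u\|_2\quad\forall u\in\cX.
\end{equation}
This follows from (\ref{obtuse}) and the optimality condition $(v-p)^T(u-p)\leq0$.

\subsection{Assumptions}
We keep the assumptions of \cite{JN}.
\begin{itemize}
\item \textbf{A.1.} $f$ is continuous, $[f(u)-f(u')]^T[u-u']\geq0$ for all $u,u'$, and the expectation $F(z)=\bE_{\eta\sim Q}\{\eta f(\eta^Tz)\}$ exists for all $z$.
\item \textbf{A.2.} $\cX$ is nonempty, convex and compact, and for some $\varkappa>0$
\[
[F(z)-F(z')]^T[z-z']\geq\varkappa\|z-z'\|_2^2\quad\forall z,z'\in\cX.
\]
\item \textbf{A.3.} There is $M<\infty$ such that $\bE_{(\eta,y)\sim P_z}\{\|\eta y\|_2^2\}\leq M^2$ for all $z\in\cX$.
\end{itemize}

\section{Construction and Main result}
Given a point $z$ and an observation $\omega=(\eta,y)$, we form the {\sl guess}
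\[
T_\omega(z)=z-\varkappa^{-1}\left[\eta f(\eta^Tz)-\eta y\right].
\]
Everything rests on the shape of the triangle with vertices $x$, $z$, $T_\omega(z)$ in the space of random vectors: its angle at $x$ is not acute, and the opposite side has length at most $R=2M/\varkappa$.

\begin{proposition}\label{triangle}
Let \textbf{A.1-3} hold and $x\in\cX$. Let $z$ be a random point of $\cX$, and let $\omega\sim P_x$ be independent of $z$. Then the errors $a=z-x$ and $b=T_\omega(z)-x$ satisfy
\begin{equation}\label{key}
\langle a,b\rangle\leq0,\qquad |a|^2+|b|^2\leq R^2.
\end{equation}
\end{proposition}
\textbf{Proof.} Conditioning on $z$, we may assume that $z$ is deterministic. Under $P_z$ the vector $\eta f(\eta^Tz)$ is the conditional expectation of $\eta y$, so $|\eta f(\eta^Tz)|\leq M$ by Jensen's inequality and \textbf{A.3}. This remains true under $P_x$, since $\eta\sim Q$ in both cases. Hence
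\[
|a-b|=\varkappa^{-1}|\eta f(\eta^Tz)-\eta y|\leq\varkappa^{-1}(M+M)=R.
\]
By (\ref{glm}) we have $\bE\{\eta y\}=F(x)$, so that \textbf{A.2} gives
\[
\langle a,b\rangle=\|z-x\|_2^2-\varkappa^{-1}[F(z)-F(x)]^T[z-x]\leq0.
\]
By (\ref{obtuse}), $|a|^2+|b|^2\leq|a-b|^2\leq R^2$. \qed

\subsection{Main result}
The SA estimate of \cite{JN} starts from an arbitrary fixed $z_0\in\cX$ and is given by
\begin{equation}\label{SA}
z_k=\Proj_\cX\left[z_{k-1}-{\eta_kf(\eta_k^Tz_{k-1})-\eta_ky_k\over\varkappa(k+1)}\right]
=\Proj_\cX\left[{kz_{k-1}+T_{\omega_k}(z_{k-1})\over k+1}\right].
\end{equation}
Apart from the projection, the second expression is the update of the arithmetic mean of $z_0,T_{\omega_1}(z_0),...,T_{\omega_k}(z_{k-1})$.

\begin{proposition}\label{main} {\rm \cite[Proposition 3.2]{JN}} Let \textbf{A.1-3} hold. For every signal $x\in\cX$ and every $z_0\in\cX$, the estimates {\rm(\ref{SA})} satisfy
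\begin{equation}\label{bound}
\bE\left\{\|z_k-x\|_2^2\right\}\leq{4M^2\over\varkappa^2(k+1)},\quad k=0,1,...
\end{equation}
\end{proposition}
\textbf{Proof.} For $k\geq1$ the point $z_{k-1}\in\cX$ is independent of $\omega_k$, so (\ref{key}) holds for $a=z_{k-1}-x$ and $b=T_{\omega_k}(z_{k-1})-x$. By (\ref{proj}) and (\ref{obtuse}),
\begin{equation}\label{step}
|(k+1)(z_k-x)|^2\leq|ka+b|^2\leq|k(z_{k-1}-x)|^2+R^2.
\end{equation}
Thus $|(k+1)(z_k-x)|^2$ grows by at most $R^2$ per step, and by the same (\ref{key}) its initial value $|z_0-x|^2$ is at most $R^2$. It is therefore at most $(k+1)R^2$, which is (\ref{bound}). \qed

This completes the proof of the main result; it does not rely on anything below. Note that monotonicity of $f$ was not used, and the inequality in \textbf{A.2} was used only with $z'=x$. GLM estimation under such a one-point (``strong Minty'') condition is studied in \cite{ZLX}.

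\subsection{Illustration: tightness of the bound}
For $k=0$, (\ref{bound}) can be an equality: take $\cX=[-1,1]$, $\eta=1$, $f(s)=s$ and noiseless labels, so that $M=\varkappa=1$, and let $x=1$, $z_0=-1$. For large $k$ the proof shows where to look for a worst case: the errors of the guesses should be mutually orthogonal and of length close to $R$. In the Appendix we build such a GLM and obtain the following.

\begin{proposition}\label{sharp}
Let $k\geq1$ and $r=(k+1)^{-1/3}$. Consider the ratio of the left hand side of {\rm(\ref{bound})} to the right hand side. Its supremum over all models satisfying \textbf{A.1-3}, of all dimensions, and all $x,z_0\in\cX$ is at least $(1-r)/(1+r)^2$. In particular, this supremum tends to $1$ as $k\to\infty$.
\end{proposition}

\section{``Single-observation'' case}
The other error bound of \cite{JN} deals with one observation $(\eta,y)$ in which the regressor $\eta$ is deterministic and $y$ has mean $\phi(\eta^Tx)$. Now $F(z)=\eta\phi(\eta^Tz)$, and the estimate $\widehat{x}(y)\in\cX$ is a {\sl weak solution} to the variational inequality with the field $G_y(z)=F(z)-\eta y$, meaning that
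\begin{equation}\label{weak}
G_y(z)^T[z-\widehat{x}(y)]\geq0\quad\forall z\in\cX.
\end{equation}
For completeness we prove this bound as well. The argument is that of \cite{JN}, except that we work with (\ref{weak}) directly and do not pass to strong solutions.

\begin{proposition} {\rm\cite[Proposition 4.1]{JN}} Let $F$ and $\cX$ satisfy \textbf{A.2}, let $x\in\cX$, and put $\Delta=\eta[y-\phi(\eta^Tx)]$. Every $\widehat{x}(y)\in\cX$ satisfying {\rm(\ref{weak})} obeys
\[
\|\widehat{x}(y)-x\|_2\leq\varkappa^{-1}\|\Delta\|_2.
\]
Consequently, $\bE\{\|\Delta\|_2^2\}\leq\sigma^2$ implies $\bE\{\|\widehat{x}(y)-x\|_2^2\}\leq\sigma^2/\varkappa^2$.
\end{proposition}
\textbf{Proof.} Let $z=x+t(\widehat{x}(y)-x)$ with $0<t<1$. Then $z-x$ is a negative multiple of $z-\widehat{x}(y)$, so $G_y(z)^T[z-x]\leq0$. Since $G_y(x)=-\Delta$,
\[
\varkappa\|z-x\|_2^2\leq[G_y(z)-G_y(x)]^T[z-x]\leq\Delta^T[z-x]\leq\|\Delta\|_2\|z-x\|_2.
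\]
Hence $\varkappa t\|\widehat{x}(y)-x\|_2\leq\|\Delta\|_2$, and we let $t\to1$. \qed

\appendix
\section{Proof of Proposition \ref{sharp}}
As is customary in lower bounds for subgradient methods (cf. \cite{HLPR}), we make every step bring in a new coordinate direction.

\medskip\noindent\textbf{The model.} Let $n\geq k$, let $e_1,...,e_n$ be the standard basis of $\bR^n$, and let $\cX=\{z:\|z\|_2\leq r\}$. Take $m=n+1$ and $\eta=[I_n,e_i]$, with $i$ uniformly distributed on $\{1,...,n\}$. The labels are noiseless, $y=f(\eta^Tx)$, where for $u\in\bR^n$, $s\in\bR$
\[
f([u;s])=[u;\psi(s)],\qquad\psi(s)=\max\big[-1,\min[1,1+2s/\epsilon]\big].
\]
Then $\eta f(\eta^Tz)=z+\psi(e_i^Tz)e_i$, so for every $\epsilon>0$ Assumptions \textbf{A.1-3} hold with $\varkappa=1$ and $M=1+r$. Let $x=0$ and $z_0=-\delta[1;...;1]$ with $0<\delta\leq r/\sqrt{n}$. The guess is $T_\omega(z)=[1-\psi(e_i^Tz)]e_i$, which equals $2e_i$ whenever $e_i^Tz\leq-\epsilon$.

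\medskip\noindent\textbf{The trajectory.} For a sequence of distinct indices $i_1,...,i_k$ put
\[
v_0=z_0,\qquad v_j=\Proj_\cX\left[{jv_{j-1}+2e_{i_j}\over j+1}\right],\quad1\leq j\leq k.
\]
These vectors do not depend on $\epsilon$. Projection onto $\cX$ multiplies a vector by a positive number, so $e_{i_j}^Tv_{j-1}<0$ for all $j$. There are finitely many index sequences, and we choose $\epsilon=\epsilon(n,\delta)>0$ so that all these numbers are at most $-\epsilon$. Then $z_k=v_k$ whenever the indices $i_1,...,i_k$ drawn in the first $k$ observations are distinct. The probability $p_n$ of this event tends to 1 as $n\to\infty$.

\medskip\noindent\textbf{The limit.} The vectors $v_j$ are defined for $\delta=0$ as well and are continuous in $\delta$. At $\delta=0$ the vector $e_{i_j}$ is orthogonal to $v_{j-1}$, so the numbers $s_j=(j+1)^2\|v_j\|_2^2$ satisfy
\[
s_0=0,\qquad s_j=\min\left[(j+1)^2r^2,\;s_{j-1}+4\right].
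\]
Since $r\leq1$ and $(j+1)^2r^2\geq4(j+1)-4/r^2$, induction gives $s_j\geq4(j+1)-4/r^2$. As $r^{-2}=r(k+1)$, we get $\|v_k\|_2^2\geq4(1-r)/(k+1)$ at $\delta=0$. Consequently,
\[
\liminf_{\delta\to+0}\bE\{\|z_k-x\|_2^2\}\geq p_n{4(1-r)\over k+1}.
\]
The right hand side of (\ref{bound}) equals $4(1+r)^2/(k+1)$, and letting $n\to\infty$ finishes the proof. \qed
\end{document}
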